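# The cost of finding a near-optimal likelihood-informed subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-informed subspace (LIS) methods select the directions of a reduced posterior by minimizing a spectral upper bound on its error. We determine limits on how well the error itself can be minimized. The reference density is standard Gaussian. The error is the normalized expected conditional variance of the square root of the likelihood, which is within a factor of two of the best squared Hellinger error. All results are worst-case statements over smooth likelihoods with values in $[1/2,3/2]$ and polynomially bounded first and second derivatives.

Our first result is unconditional. For any fixed $\theta\in(0,1)$, polynomially many queries do not suffice to find a subspace of dimension $r+r^{1-\theta}$ whose error is within a constant factor of the best error in dimension $r$. The queries may return likelihood values, derivatives of every order and exact posterior samples, and computation is unlimited.

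We then allow dimension $cr$. For $1<c\le16/15$, the factor $c/(16(c-1))$ is NP-hard to achieve. Under the Small Set Expansion Hypothesis, so is every factor below $c/(c-1)$, for every $c>1$. This threshold is sharp: a polynomial-time algorithm attains $c/(c-1)$ up to a prescribed additive error.

## 1. Introduction

In a Bayesian inverse problem, the target density on $\mathbb R^d$ has the form
$$\pi(x)=\frac1Z\,\mu(x)f(x),\qquad Z=\int\mu(x)f(x)\,dx,$$
with reference density $\mu$ and likelihood $f$. We take $\mu=\mathcal N(0,I_d)$, which covers Gaussian priors after whitening. When $d$ is large, a common strategy is to replace $f$ by a function of a few linear combinations of the parameters [8, 10, 31]. This paper concerns the cost of choosing those combinations well.

### 1.1. Likelihood-informed subspaces

Let $P_{\mathcal X}$ be the orthogonal projector onto a subspace $\mathcal X$. A *ridge approximation on $\mathcal X$* is a density proportional to $\mu(x)F(P_{\mathcal X}x)$. For $u\in L^2(\mu)$, put
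$$\mathcal V(\mathcal X,u)=\mathbb E\,\mathrm{var}\big(u(X)\mid P_{\mathcal X}X\big)=\tfrac12\,\mathbb E\big(u(X)-u(X')\big)^2. \tag{1.1}$$
Here $X\sim\mu$, and $X'$ is obtained by redrawing the component of $X$ in $\mathcal X^\perp$. The *error* of $\mathcal X$ is
$$\mathcal E(\mathcal X)=\mathcal V(\mathcal X,\sqrt f)/Z .$$
It cannot increase when $\mathcal X$ is enlarged. The least squared Hellinger distance $D_H^2$ from $\pi$ to a ridge approximation on $\mathcal X$ lies between $\mathcal E(\mathcal X)/2$ and $\mathcal E(\mathcal X)$ (Lemma A.1).

Cui and Tong [11] identified the role of this conditional variance. For our reference density, they proved
$$\mathcal E(\mathcal X)\le\tfrac14\,\mathrm{tr}(P_{\mathcal X^\perp}H_1),\qquad H_1=\mathbb E_\pi[\nabla\log f\,\nabla\log f^\top]. \tag{1.2}$$
The LIS is a leading eigenspace of $H_1$, so it minimizes the right-hand side.

### 1.2. The optimal subspace problem

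The bound (1.2) does not compare the LIS with other subspaces, and gradient bounds can select poor directions [30]. In their conclusion, Cui and Tong suggest that $\mathcal E$ could lead to reduction techniques that avoid the Poincaré inequality behind (1.2). The benchmark for any such technique is
$$\mathcal E_r^*=\inf\{\mathcal E(\mathcal X):\dim\mathcal X\le r\}.$$

For $L\ge1$, let $\mathcal F_d(L)$ be the class of $C^2$ likelihoods with
$$\tfrac12\le f\le\tfrac32,\qquad \mathbb E_\mu\big(|\nabla f|+\|\nabla^2f\|\big)^4\le L^4 .$$
Rejection sampling draws from these posteriors in at most three trials on average. The class therefore separates the difficulty of finding a subspace from the difficulty of sampling.

**Definition 1.1.** An algorithm *achieves the factor $\alpha$ in dimension $k$* if, given $f\in\mathcal F_d(L)$, $r$ and $\varepsilon\in(0,1)$, it returns with probability at least $2/3$ a subspace with
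$$\dim\widehat{\mathcal X}\le k,\qquad \mathcal E(\widehat{\mathcal X})\le\alpha\,\mathcal E_r^*+\varepsilon .$$
Its cost is *polynomial* if it is bounded by a polynomial in $d$, $L$ and $1/\varepsilon$.

### 1.3. Related work and main contributions

Our main results are the lower bounds in items 1–3. Item 4 shows that they are close to best possible.

1. **Model evaluations.** If $k\le r+r^{1-\theta}$, no constant factor is achievable with polynomially many queries (Section 2). This needs no complexity assumption.
2. **NP-hardness.** If $k=\lfloor cr\rfloor$ with $1<c\le16/15$, the factor $c/(16(c-1))$ is NP-hard, even when $f$ is given by a formula (Section 3).
3. **The exact threshold.** Under the Small Set Expansion Hypothesis (SSEH), every factor below $c/(c-1)$ is NP-hard, for every $c>1$ (Section 3).
4. **Sharpness.** The factor $(k+1)/(k+1-r)$ is achievable at polynomial cost (Section 4).

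*Table 1. Approximability of $\mathcal E_r^*$ on $\mathcal F_d(L)$.*

| dimension $k$ | factor | status |
|---|---|---|
| $k\le r+r^{1-\theta}$ | any constant | superpolynomially many queries |
| $\lfloor cr\rfloor$, $1<c\le16/15$ | $c/(16(c-1))$ | NP-hard |
| $\lfloor cr\rfloor$, $c>1$ | below $c/(c-1)$ | NP-hard under SSEH |
| $\lfloor cr\rfloor$, $c>1$ | $c/(c-1)$ | polynomial cost |

Optimal low-rank approximations are known for linear Gaussian problems [27]. For nonlinear problems, [11, 21, 31] minimize upper bounds obtained from functional inequalities. Li et al. [20] ask for better bounds and obtain one that is exact for Gaussian targets. Recent alternatives use posterior covariances [25] or tempered posteriors [5]. Constantine et al. [9] show that the active subspace is nearly stationary for the ridge approximation error. We know of no earlier result that rules out constant-factor approximation of $\mathcal E_r^*$.

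In learning theory, [13, 15] compete up to an additive error with ridge functions of controlled smoothness, at a cost exponential in the smoothness parameter. The paper [15] also derives from SSEH a hardness result for proper learning of a single neuron. For coordinate subsets of the Boolean cube, Chen and Patel [7] prove adaptive query bounds that are superpolynomial when the error gap tends to zero. Our query bound is for arbitrary subspaces and a constant gap.

The closest hardness result is that of Hardt and Moitra [17], who show under SSEH that finding a subspace containing many given points is hard. Our SSEH theorem follows their idea of encoding set expansion by subspaces, and starts from Manurangsi's hypergraph bisection theorem [22]. Our NP-hardness theorem uses the 2-to-2 Games Theorem [19] in the form given by Bhangale and Khot [2], and the subcube test of [1, 28]. The query bound borrows two tools from statistical query lower bounds. One is the orthogonality argument of [4]. The other is a low-degree polynomial that vanishes on the typical values of a periodic constraint, as in Daniely [12] and Diakonikolas and Kane [14].

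The proofs are collected in the appendices.

## 2. A lower bound on model evaluations

A *query* is one of the following operations:

- Choose $x$, and receive $f(x)$ together with all derivatives of $f$ at $x$.
- Choose $\beta\in[0,1]$, and receive an independent sample from the density proportional to $\mu f^\beta$.

Answers are exact. Algorithms may be randomized and adaptive, and computation between queries is free. This model includes the Monte Carlo, MCMC and SMC constructions of the LIS in [11].

**Theorem 2.1.** *Let $\theta,\varepsilon\in(0,1)$. There is $c_0>0$ such that, for all large $d$ and $r=d-\lceil d^{1-\theta}\rceil$, some random $C^\infty$ likelihood $f\in\mathcal F_d(d^{12})$ has the following properties.*

1) *With probability at least $1-\varepsilon$, we have $\mathcal E_r^*\le\varepsilon$.*

2) *If an algorithm makes at most $\exp\big(c_0(\log d/\log\log d)^2\big)$ queries and returns a subspace $\widehat{\mathcal X}\ne\mathbb R^d$, then $\mathcal E(\widehat{\mathcal X})\ge1/72$ with probability at least $1-\varepsilon$.*

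*Proof.* See Appendix B. ∎

Thus $d^{1-\theta}$ directions can be discarded almost without loss. Yet the algorithm cannot discard even one without incurring a Hellinger distance of at least $1/12$.

The likelihood is a thresholded Gaussian random field whose spectral measure lies mostly in a hidden subspace. An algorithm sees that measure only through the covariances between its query points. We arrange that these covariances barely depend on the hidden subspace.

**Corollary 2.2.** *For fixed $\theta\in(0,1)$ and $\alpha\ge1$, no algorithm with polynomially many queries achieves the factor $\alpha$ in dimension $r+r^{1-\theta}$.*

*Proof.* In Theorem 2.1 we have $r+r^{1-\theta}<d$. Take $\varepsilon<1/(72(\alpha+1))$. With positive probability, the algorithm succeeds and both events of the theorem occur, which is a contradiction. ∎

**Remark 2.3.** No refinement of (1.2) can be both minimizable with polynomially many queries and always within a constant factor of $\mathcal E$. Its minimizer would contradict Corollary 2.2.

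**Remark 2.4.** The hard likelihoods come from inverse problems with one observation and unit Gaussian noise. Indeed, $f\propto e^{-G^2/2}$ for the smooth forward map $G=\sqrt{2\log(2/f)}$.

The obstruction also persists when $r$ is much smaller than the ambient dimension. Append coordinates on which $f$ does not depend. Projecting a subspace onto the original coordinates increases neither its dimension nor its error.

## 3. Computational hardness with proportional oversampling

We now give the algorithm a formula for the likelihood. Let $\Phi$ be the standard normal distribution function. Let $\chi(t)=e^{-1/(t(1-t))}$ on $(0,1)$, and $\chi=0$ elsewhere. An *explicit likelihood* on $\mathbb R\times\mathbb R^D$ is specified by a rational $\eta\in(0,1/2]$ and rational positive semidefinite matrices $Q_1,\dots,Q_J$:
$$f=1+\eta\psi,\qquad \psi(t,x)=\sum_{j=1}^J\chi\big(J\Phi(t)-j+1\big)\cos(x^\top Q_jx). \tag{3.1}$$
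The summands have disjoint supports, so $|\psi|\le1$. Our matrices have polynomially bounded entries. Hence $f\in\mathcal F_{D+1}(L)$ with $L$ polynomial in the input size.

**Theorem 3.1.** *Let $1<c\le16/15$. There are constants $0<a<b$ with*
$$\frac ba>\frac{c}{16(c-1)}$$
*such that, given an explicit likelihood and $r$, it is NP-hard to distinguish $\mathcal E_r^*\le a$ from $\mathcal E^*_{\lfloor cr\rfloor}\ge b$.*

*Proof.* See Appendix C.1. ∎

The reduction divides the parameters into small groups and uses two frequency scales. The high-frequency terms encode a covering problem. One term of lower frequency prevents the discarded directions from concentrating in a few groups. This term removes the need for an expansion hypothesis.

For the exact constant we use SSEH [26]. It asserts that for every $\gamma>0$ there is $\delta>0$ for which the following two cases are NP-hard to distinguish in a regular weighted graph: some set containing a fraction $\delta$ of the vertices has edge expansion at most $\gamma$, or every such set has expansion at least $1-\gamma$.

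**Theorem 3.2.** *Assume SSEH. Let $c>1$ and $1\le\alpha<c/(c-1)$. There are constants $0<a<b$ with $b/a>\alpha$ such that, given an explicit likelihood and $r$, it is NP-hard to distinguish $\mathcal E_r^*\le a$ from $\mathcal E^*_{\lfloor cr\rfloor}\ge b$.*

*Proof.* See Appendix C.2. ∎

By (1.1), the error of a given subspace can be estimated by Monte Carlo. Achieving these factors in randomized polynomial time would therefore imply $\mathrm{NP}\subseteq\mathrm{BPP}$, under SSEH in the second case.

**Remark 3.3.** The proofs establish the gaps for $\mathcal V(\cdot,\psi)$ and then take $\eta$ small. By Lemma A.1, both theorems also hold for the best squared Hellinger error and the best Kullback–Leibler error. They hold as well for the $L^2(\mu)$ ridge approximation error $\mathcal V(\cdot,\psi)$ studied in active subspace methods.

## 4. Sharpness of the lower bounds

**Theorem 4.1.** *For all $0\le r\le k\le d$, the factor $(k+1)/(k+1-r)$ is achievable in dimension $k$ on $\mathcal F_d(L)$. The algorithm uses polynomially many evaluations of $f$ and $\nabla f$, arithmetic operations and symmetric eigendecompositions.*

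*Proof.* See Appendix D. ∎

For $k=\lfloor cr\rfloor$, this factor is below $c/(c-1)$. So Theorem 3.2 is sharp, Theorem 3.1 is sharp up to the constant $16$, and Corollary 2.2 fails at $\theta=0$.

The algorithm finds an approximate stationary point of a log-determinant relaxation, in the spirit of Tyler's estimator [29] and of [17]. Submodular minimization gives a related trade-off for coordinate subsets [3]. The same factor occurs in column subset selection [16].

## 5. Conclusion

LIS methods minimize a bound in place of the true error. In the worst case, some compromise of this kind is necessary: polynomially many model evaluations do not reveal a near-optimal subspace of the prescribed dimension. With $c$ times as many directions, the best factor attainable in polynomial time on $\mathcal F_d(L)$ is of order $c/(c-1)$ as $c\downarrow1$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If SSEH also holds, it equals $c/(c-1)$ for every $c>1$.

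Our hard likelihoods oscillate rapidly, and we prove no lower bound for log-concave likelihoods or for particular PDE models. We also do not know whether the factor $c/(c-1)$ can be beaten with polynomially many queries and unlimited computation.

## Appendix A: Useful lemmas

**Lemma A.1.** *Let $\varphi$ range over the ridge approximations on $\mathcal X$.*

1) *We have $\min_\varphi D_H(\pi,\varphi)^2=1-\sqrt{1-\mathcal E(\mathcal X)}$.*

2) *If $f=1+\eta\psi$ with $|\psi|\le1$ and $0<\eta\le1/2$, then both $\mathcal E(\mathcal X)$ and $\frac12\min_\varphi D_{KL}(\pi,\varphi)$ lie between*
$$\frac{\eta^2}{4(1+\eta)^2}\mathcal V(\mathcal X,\psi)\qquad\text{and}\qquad\frac{\eta^2}{4(1-\eta)^2}\mathcal V(\mathcal X,\psi).$$

*Proof.* **Claim 1).** This is known [21]. Write $\varphi=u^2\mu$, where $u\ge0$ depends on $P_{\mathcal X}x$ and has unit norm in $L^2(\mu)$. Then $D_H^2=1-Z^{-1/2}\mathbb E[\bar g u]$, where $\bar g=\mathbb E[\sqrt f\mid P_{\mathcal X}X]$. Apply Cauchy–Schwarz and the identity $\mathbb E\bar g^2=Z(1-\mathcal E(\mathcal X))$.

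**Claim 2).** Both $f$ and $Z$ lie in $[1-\eta,1+\eta]$. The bounds on $\mathcal E$ follow from (1.1) and $\sqrt a-\sqrt b=(a-b)/(\sqrt a+\sqrt b)$.

The KL minimizer is $\bar f\mu/Z$, where $\bar f=\mathbb E[f\mid P_{\mathcal X}X]$ [31]. Its divergence is $Z^{-1}\mathbb E[f\log(f/\bar f)-f+\bar f]$. By Taylor's theorem, the integrand lies between the two numbers $(f-\bar f)^2/(2(1\pm\eta))$. ∎

**Lemma A.2.** *Let $Q\succeq0$, $\psi_Q(x)=\cos(x^\top Qx)$ and $0<\delta\le1$. For a subspace $\mathcal Y$, write $e(Q,\mathcal Y)=\mathcal V(\mathcal Y^\perp,\psi_Q)$.*

1) *We have $e(Q,\mathcal Y)\le4\|QP_{\mathcal Y}\|_F^2$.*

2) *If $\|Q\|\ge\delta^{-2}$, then $e(Q,\mathcal Y)\le\frac12+\delta$.*

3) *If $y^\top Qy\ge\delta^{-2}$ for a unit vector $y\in\mathcal Y$, then $e(Q,\mathcal Y)\ge\frac12-\delta$.*

*Proof.* Claim 1) is the Gaussian Poincaré inequality in the directions of $\mathcal Y$.

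For $\xi\sim\mathcal N(0,1)$ and real $a,b$, a Gaussian integral gives $|\mathbb Ee^{i(a\xi^2+b\xi)}|\le(1+4a^2)^{-1/4}$. Let $y$ be any unit vector with $y^\top Qy\ge\delta^{-2}$. Integrating first along $y$, we obtain
$$\big|\mathbb E[\psi_Q\mid P_{y^\perp}X]\big|^2\le\delta^2/2,\qquad\big|\mathbb E\psi_Q^2-\tfrac12\big|=\tfrac12|\mathbb E\psi_{2Q}|\le\delta/4.$$
The second bound gives claim 2). The two bounds together give claim 3), since $\mathcal Y^\perp\subseteq y^\perp$. ∎

**Lemma A.3.** *For $\psi$ in (3.1) and $\mathcal Y\subseteq\mathbb R^D$, put $S(\mathcal Y)=J^{-1}\sum_je(Q_j,\mathcal Y)$ and $\chi_0=\int\chi^2$. Then*
$$\mathcal V(\mathbb R\oplus\mathcal Y^\perp,\psi)=\chi_0S(\mathcal Y).$$
*Moreover, if $\dim\mathcal X\le k$, then $\mathcal V(\mathcal X,\psi)\ge\chi_0S(\mathcal Y)$ for some $\mathcal Y$ with $\dim\mathcal Y\ge D-k$.*

*Proof.* Condition on $t$. At most one summand is nonzero, and $\Phi(t)$ is uniform, which gives the identity. For the inequality, let $\mathcal Y^\perp$ be the projection of $\mathcal X$ onto $\mathbb R^D$. Then $\mathcal X\subseteq\mathbb R\oplus\mathcal Y^\perp$. ∎

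## Appendix B: Proof of Theorem 2.1

Set $\delta=\varepsilon^4/9$. Asymptotic notation refers to $d\to\infty$ with $\theta$ and $\varepsilon$ fixed, and is uniform over algorithms.

**Step 1: polynomial features.** Let
$$m=\big\lfloor c_1(\log d/\log\log d)^2\big\rfloor,\qquad s=\lceil C_1\sqrt m\,\rceil,\qquad q=\lceil2^{m/2}\rceil .$$
Choose $C_1$, and then $c_1>0$, so that for large $d$
$$2e^{-2(s/2-2)^2/m}\le\delta,\qquad m^{3s}\le d^\theta. \tag{B.1}$$
Note that $q$ grows faster than every power of $d$.

Let $\phi:[0,1]^m\to\mathbb R^n$ list the orthonormal products of Legendre polynomials of total degree at most $s$. Thus $n=\binom{m+s}{s}\le(m+1)^s$. One entry of $\phi$ is the constant $1$, and every entry is bounded by $3^{s/2}$. By Markov's polynomial inequality, the first partial derivatives of the entries are bounded by $2s^23^{s/2}$. For large $d$, (B.1) therefore gives
$$n\le d^\theta/2,\qquad1\le|\phi|\le\sqrt d,\qquad|\phi(y)-\phi(y')|\le d\,\|y-y'\|_\infty .$$

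Put $\ell=\lceil d/n\rceil$. Identify $\mathbb R^d$ with the $n\times\ell$ matrices whose last column ends in $n\ell-d$ zeros, equipped with the Frobenius norm.

**Step 2: covariance kernels.** Let $\nu_0$ be uniform on $\{0,1/q,\dots,(q-1)/q\}^m$. For $v\in\{0,1\}^m\setminus\{0\}$, let $\nu_v$ be $\nu_0$ conditioned on $v\cdot y\in\mathbb Z$. For every $v\in\{0,1\}^m$, define
$$\kappa_v(x)=\int\exp\big(-d^2|x^\top\phi(y)|^2\big)\,\nu_v(dy).$$
This is a mixture of Gaussian kernels, so it is positive semidefinite. Also $0\le\kappa_v\le\kappa_v(0)=1$. From now on, $v$ is uniform among the nonzero vectors. We need three facts.

*(a) A covariance reveals little about $v$.* For every $x$,
$$\mathbb E_v\big(\kappa_v(x)-\kappa_0(x)\big)^2\le\frac q{2^m-1}. \tag{B.2}$$
To see this, regard the integrand defining $\kappa_v(x)$ as a function $u:\mathbb Z_q^m\to[0,1]$. The density of $\nu_v$ with respect to $\nu_0$ is $\sum_{j=0}^{q-1}e^{2\pi ij\,v\cdot y}$. Hence $\kappa_v(x)-\kappa_0(x)=\sum_{j=1}^{q-1}\hat u(jv)$. The frequencies $jv\in\mathbb Z_q^m$ are distinct for distinct pairs $(j,v)$. Cauchy–Schwarz and Parseval now give (B.2).

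*(b) The kernel $\kappa_v$ is close to one on a subspace.* Choose $i$ with $v_i=1$. Under $\nu_v$, the coordinates other than $y_i$ are independent and uniform. The integer $v\cdot y$ is within $1$ of $\sum_{j\ne i}v_jy_j$. By Hoeffding's inequality and (B.1), some set $I_v$ of $s$ integers contains $v\cdot y$ with probability at least $1-\delta$.

Write $\prod_{j\in I_v}(v\cdot y-j)=p_v^\top\phi(y)$, where $p_v\ne0$, and set
$$\mathcal Y_v=\{p_vt^\top:t\in\mathbb R^\ell,\ t_\ell=0\}.$$
Then $\dim\mathcal Y_v=\ell-1\ge\lceil d^{1-\theta}\rceil$, and
$$\kappa_v(x)\ge1-\delta\qquad\text{for all }x\in\mathcal Y_v. \tag{B.3}$$

*(c) The kernel $\kappa_0$ decays in every direction.* The Carbery–Wright inequality [6, Theorem 8] states that a nonzero polynomial $p$ of degree at most $j$ satisfies
$$\mathbb P\big(|p|\le\tau\,\mathbb E|p|\big)\le Cj\tau^{1/j}$$
under any log-concave density, where $C$ is universal.

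For a unit vector $h\in\mathbb R^d$, apply it to $p=|h^\top\phi|^2$ on the uniform cube, where $\mathbb Ep=1$. By (B.1),
$$\mathbb P(p\le1/d)\le2Cs\,m^{-3/2}=o(1).$$
Rounding $y$ down to the grid changes $\phi(y)$ by at most $d/q$. Hence $|h^\top\phi|\ge d^{-1/2}/2$ with $\nu_0$-probability $1-o(1)$. For $t\sim\mathcal N(0,2)$ we obtain, uniformly in $h$,
$$\mathbb E_t\,\kappa_0(th)=\int\big(1+4d^2|h^\top\phi|^2\big)^{-1/2}d\nu_0=o(1). \tag{B.4}$$

**Step 3: the likelihood.** Partition $\mathbb R^d$ into a grid of cubes of side $d^{-3}$. Let $z(x)$ be the centre of the cube containing $x$. Then $d\,|(z(x)-x)^\top\phi|\le1/d$. Since $w\mapsto e^{-|w|^2}$ is 1-Lipschitz, each of our kernels satisfies
$$\big|\kappa(z(x)-z(x'))-\kappa(x-x')\big|\le2/d. \tag{B.5}$$
For $X\sim\mu$ and any fixed $z$, integration over the $\ell-1$ full columns also gives
$$\mathbb E\,\kappa_0(z(X)-z)\le e\int\mathbb E\,e^{-d^2|(X-z)^\top\phi|^2/2}\,d\nu_0\le e\,d^{-(\ell-1)}\le2^{-m}. \tag{B.6}$$

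Given $v$, let $(W_z)$ be a centred Gaussian field on the cube centres, with covariance
$$(1-\delta)\,\kappa_v(z-z')+\delta\,\mathbf 1_{z=z'}. \tag{B.7}$$

Choose a smooth cutoff $\zeta:\mathbb R^d\to[0,1]$ that vanishes near all cube faces and equals one at distance at least $d^{-5}$ from them. We take a product of one-dimensional cutoffs, so its first two derivatives have norm $O(d^{11})$. Moreover, $\mu(\zeta\ne1)=O(1/d)$. Define
$$\psi(x)=\zeta(x)\operatorname{sign}W_{z(x)},\qquad f=1+\psi/2.$$
Then $f$ is smooth and belongs to $\mathcal F_d(d^{12})$. By Lemma A.1,
$$\mathcal V(\mathcal X,\psi)/36\le\mathcal E(\mathcal X)\le\mathcal V(\mathcal X,\psi)/4. \tag{B.8}$$

**Step 4: proof of claim 1).** Take $(X,X')$ as in (1.1), with $\mathcal X=\mathcal Y_v^\perp$. Then $X-X'\in\mathcal Y_v$. Given $v,X,X'$, the variables $W_{z(X)}$ and $W_{z(X')}$ have correlation at least $1-3\delta$, by (B.3), (B.5) and (B.7). Their signs therefore differ with probability at most
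$$\pi^{-1}\arccos(1-3\delta)\le\sqrt{3\delta/2}.$$
Consequently,
$$\mathbb E\,\mathcal V(\mathcal Y_v^\perp,\psi)\le2\sqrt{3\delta/2}+o(1)\le3\sqrt\delta=\varepsilon^2 .$$
Since $\dim\mathcal Y_v^\perp\le r$, claim 1) follows from Markov's inequality and (B.8).

**Step 5: proof of claim 2).** Set $c_0=c_1/40$, so that the algorithm makes at most $2^{m/20}$ queries.

The value $W_{z(x)}$ determines $f$ and all its derivatives at $x$. A sample query can be simulated by rejection from $\mu$, with acceptance probability at least $1/3$. Limiting each simulation to $m$ trials changes the output with probability at most $2^{m/20}(2/3)^m=o(1)$.

We may thus assume that the algorithm reads $W$ at exactly $T-2$ distinct centres, where $T\le m2^{m/20}+2$. It then returns a unit vector $h\perp\widehat{\mathcal X}$.

Append two test queries. Draw $X\sim\mu$ and $\xi\sim\mathcal N(0,1)$ independently, put $X'=X+(\xi-h\cdot X)h$, and read $W_{z(X)}$ and $W_{z(X')}$. Call it a *collision* if the $T$ centres are not distinct. A collision has probability at most $2Td^{-3d}+O(d^{-5/2})=o(1)$. In that event, replace the last two answers by independent standard normal variables.

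We compare this experiment with a *reference experiment*. There, the first $T-2$ answers come from the field (B.7) with $\kappa_0$ in place of $\kappa_v$. The last two come from an independent copy of that field, with the same collision rule. The vector $v$ is drawn but never used.

Condition on $v$, $X$, $\xi$ and the random seed of the algorithm. Multiply the successive conditional densities of the answers $w\in\mathbb R^T$. In the two experiments, the products are the Gaussian densities $\mathcal N(w;0,K)$ and $\mathcal N(w;0,K')$, where $K$ and $K'$ are the covariance matrices at the centres selected along $w$. The eigenvalues of both matrices lie in $[\delta,T]$. Hence
$$\left|\log\frac{\mathcal N(w;0,K')}{\mathcal N(w;0,K)}\right|\le\frac{T+|w|^2}{2\delta^2}\,\|K-K'\|_F. \tag{B.9}$$

We bound the expectation of (B.9) in the reference experiment.

- The standardized innovations are independent standard normal variables. So $w^\top K'^{-1}w$ is chi-squared with $T$ degrees of freedom, and $\mathbb E(T+|w|^2)^2=O(T^4)$.
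- The vector $v$ is independent of all the centres. So (B.2) bounds the effect on each entry of replacing $\kappa_v$ by $\kappa_0$.
- Given the first $T-2$ centres and $h$, each of $X$ and $X'$ has law $\mu$. So (B.6) bounds the remaining entries of $K-K'$, which link the test queries to the earlier ones.

The last two points give $\mathbb E\|K-K'\|_F^2=O(T^22^{-m/2})$. By Cauchy–Schwarz, the KL divergence of the reference experiment from the true one is $O(T^32^{-m/4})=o(1)$. By Pinsker's inequality, their total variation distance is $o(1)$.

Consider the reference experiment without a collision. Given the centres, the product of the signs of the last two answers has mean
$$\tfrac2\pi\arcsin\big((1-\delta)\kappa_0(z(X)-z(X'))\big)\le\kappa_0(X-X')+2/d .$$
Given $h$, we have $X-X'=th$ with $t\sim\mathcal N(0,2)$. By (B.4), the right-hand side has expectation $o(1)$.

Returning to the true experiment, and using $\mu(\zeta\ne1)=o(1)$, we find
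$$\mathbb E\,\big\|\mathbb E_\mu[\psi\mid P_{h^\perp}X]\big\|_{L^2(\mu)}^2=\mathbb E[\psi(X)\psi(X')]=o(1).$$
We also have $\|\psi\|_{L^2(\mu)}^2=1-o(1)$. By Markov's inequality,
$$\mathcal V(\widehat{\mathcal X},\psi)\ge\mathcal V(h^\perp,\psi)\ge\tfrac12$$
with probability $1-o(1)$. Now (B.8) proves claim 2). ∎

## Appendix C: Proofs in Section 3

By Lemmas A.1 and A.3, it suffices to establish a gap for $S(\mathcal Y)$. Passing to $\mathcal E$ loses a factor of at most $(1+\eta)^2/(1-\eta)^2$, which tends to one as $\eta\downarrow0$.

### C.1. Proof of Theorem 3.1

We use two published results. A *unique game* is a bipartite graph with a permutation $\sigma_e$ of $[R]$ on each edge $e=(u,w)$. A labelling $\lambda$ satisfies $e$ if $\lambda(w)=\sigma_e(\lambda(u))$.

**Fact 1** (Bhangale and Khot [2], building on [19]). *For every $\gamma>0$ there is $R$ such that, for left-regular unique games, it is NP-hard to distinguish:*

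- *YES: some labelling satisfies all edges at a fraction at least $1/2-\gamma$ of the left vertices.*
- *NO: every labelling satisfies at most a fraction $\gamma$ of the edges.*

A *random $\delta$-subcube* of $\mathbb Z_q^R$ is a set $\{y:y_i=x_i\text{ for all }i\notin I\}$. Here $x$ is uniform, and $I$ contains each index independently with probability $\delta$.

The *degree-$p$ influence* of a coordinate on a function is the sum of the squared moduli of the Fourier coefficients that involve that coordinate and at most $p$ coordinates in all. For a $\{0,1\}$-valued function, these influences sum to at most $p$.

**Fact 2** ([23], in the form of [28] and [22, Theorem 11 and its footnote]). *Given $q\ge2$ and $\delta\in(0,1)$, there are $t,p\in\mathbb N$ and $\iota>0$, independent of $R$, with the following property. Suppose that $F_1,\dots,F_t:\mathbb Z_q^R\to\{0,1\}$ have means at most $1-\delta$. Suppose also that no coordinate has degree-$p$ influence above $\iota$ on two of them. Then, with probability at least $1-\delta/q$, some $F_i$ is not identically one on a random $\delta$-subcube.*

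A *covering instance* consists of a finite set $U$ with weights summing to one, and $N$ groups. Each group $G$ has $q$ *options* $O_{G,0},\dots,O_{G,q-1}\subseteq U$. A set $T\subseteq U$ *covers* a group if it contains one of the group's options.

**Lemma C.1.** *For fixed $q\ge2$ and $\delta>0$, it is NP-hard to distinguish:*

- *YES: some $T$ of weight $1/q$ covers at least $(1/2-\delta)N$ groups.*
- *NO: every $T$ covers at most $(\mathrm{wt}(T)+\delta)N$ groups.*

*The weights have a polynomially bounded common denominator.*

*Proof.* It suffices to prove this with $5\delta$ in place of $\delta$, assuming that $1/\delta\ge10$ is an integer. Take $t,p,\iota$ from Fact 2. Apply Fact 1 with $\gamma<\min\{\delta,\delta^3\iota^2/(tp)^2\}$.

Let $U$ consist of the pairs $(w,y)$, where $w$ is a right vertex and $y\in\mathbb Z_q^R$. The weight of $(w,y)$ is proportional to the degree of $w$.

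A group is a left vertex $u$ together with a pair $(x,I)$. Repeat these pairs so that a uniformly chosen group describes a random $\delta$-subcube. Option $a\in\mathbb Z_q$ of the group is
$$\bigcup_{e=(u,w)}\big\{(w,y):y_{\sigma_e(i)}=x_i+a\text{ for all }i\notin I\big\}.$$

In the YES case, take $T=\{(w,y):y_{\lambda(w)}=0\}$, which has weight $1/q$. Suppose that all edges at $u$ are satisfied and $\lambda(u)\notin I$. Then $T$ contains the option $a=-x_{\lambda(u)}$. This covers a fraction at least $(1/2-\gamma)(1-\delta)$ of the groups.

In the NO case, fix $T$ and let $F_w(y)=\mathbf 1_T(w,y)$. Call $w$ *light* if $\mathbb EF_w\le1-\delta$. Call $u$ *good* if at least a fraction $\delta$ of its edges end at light vertices. Two applications of Markov's inequality show that the fraction of left vertices that are not good is at most $\mathrm{wt}(T)/(1-\delta)^2$.

Suppose that $u$ is good and that more than a fraction $\delta$ of its groups are covered. Then, for some $a$, option $a$ lies in $T$ with probability above $\delta/q$. Apply Fact 2 to the functions $F_w$, with their coordinates pulled back to $u$. Among any $t$ edges from $u$ to light vertices, repetitions allowed, two must share a coordinate of influence above $\iota$. By a union bound, two independent uniform edges at $u$ share such a coordinate with probability at least $\delta^2/t^2$.

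Each $F_w$ has at most $p/\iota$ influential coordinates. Label $w$ by a uniformly chosen one. Independently, label $u$ by choosing a uniform edge and pulling back a uniform influential coordinate of its endpoint. Use an arbitrary label when there is none. At each vertex $u$ of the preceding paragraph, the expected fraction of satisfied edges is at least $\delta^2\iota^2/(tp)^2$.

By the choice of $\gamma$, fewer than a fraction $\delta$ of the left vertices are of this kind. The covered fraction of groups is therefore at most
$$\mathrm{wt}(T)/(1-\delta)^2+2\delta\le\mathrm{wt}(T)+5\delta .\qquad∎$$

**The reduction.** Put $\rho=c/(c-1)\ge16$. Let $q$ be an integer nearest to $\rho/4$, and set $\beta=c/2-(c-1)q\in(0,1)$. Then
$$q\beta=\frac{q(\rho/2-q)}{\rho-1}\ge\frac{\rho^2-4}{16(\rho-1)}>\frac\rho{16}. \tag{C.1}$$

Take an instance from Lemma C.1, with $\delta$ a small rational. By repeating groups, we may assume that $N$ is large. Set
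$$D=qN,\qquad r=1+D-\lceil(1/2-\delta)N\rceil,$$
$$\Lambda=\delta^{-2},\qquad\tau=\frac{\delta^3}{4N},\qquad\Omega=\frac{2Nq^2\Lambda}{\tau^2}.$$
On $\mathbb R^D$, with coordinates $x_{G,a}$, define the linear forms
$$l_{G,a}(x)=x_{G,a}\quad(a\ge1),\qquad l_{G,0}(x)=\tau x_{G,0}-\sum_{a\ge1}x_{G,a}.$$
Define matrices $Q_z$ for $z\in U$, and one further matrix $Q_*$, by
$$x^\top Q_zx=\Omega\sum_{(G,a):\,z\in O_{G,a}}l_{G,a}(x)^2,\qquad x^\top Q_*x=2\Lambda\sum_G\sum_{a\ge1}x_{G,a}^2 .$$
List these matrices in (3.1) with multiplicities such that
$$2S(\mathcal Y)=e(Q_*,\mathcal Y)+\sum_{z\in U}\mathrm{wt}(z)\,e(Q_z,\mathcal Y).$$
The construction has polynomial size.

**YES case.** For each covered group $G$, choose an option $a(G)$ contained in $T$. In terms of the coordinate vectors, let
$$y_G=\begin{cases}\mathbf e_{G,0},&a(G)=0,\\ \mathbf e_{G,0}+\tau\,\mathbf e_{G,a(G)},&a(G)\ge1.\end{cases}$$
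Every linear form except $l_{G,a(G)}$ vanishes at $y_G$. Let $\mathcal Y$ be the span of these orthogonal vectors. Then $\mathbb R\oplus\mathcal Y^\perp$ has dimension at most $r$.

If $z\notin T$, then $z$ lies in no chosen option, so $Q_zP_{\mathcal Y}=0$. Every nonzero $Q_z$ has norm at least $\Omega\ge\Lambda$. Finally, $4\|Q_*P_{\mathcal Y}\|_F^2\le16\Lambda^2\tau^2N\le\delta$. Lemma A.2 gives
$$2S(\mathcal Y)\le\delta+\frac{1/2+\delta}{q}. \tag{C.2}$$

**NO case.** Suppose that $\dim\mathcal Y\ge D-cr$. For large $N$, this is at least $(\beta-2\delta)N$. Put
$$T=\{z\in U:\|P_{\mathcal Y}Q_zP_{\mathcal Y}\|\ge\Lambda\}.$$
If $\mathrm{wt}(T)\ge\beta-3\delta$, then Lemma A.2 gives
$$2S(\mathcal Y)\ge(\beta-3\delta)(1/2-\delta). \tag{C.3}$$

Otherwise, $T$ covers fewer than $\dim\mathcal Y$ groups. Hence some unit vector $y\in\mathcal Y$ has $y_{G,0}=0$ for every covered group $G$.

In an uncovered group, every option contains an element outside $T$. Thus $l_{G,a}(y)^2\le\Lambda/\Omega$ for all $a$. Since $\tau y_{G,0}=\sum_al_{G,a}(y)$, we obtain
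$$\sum_Gy_{G,0}^2\le\frac{Nq^2\Lambda}{\tau^2\Omega}=\frac12 .$$
Consequently $y^\top Q_*y\ge\Lambda$, so $e(Q_*,\mathcal Y)\ge1/2-\delta$. This proves (C.3) in the second case as well.

As $\delta\downarrow0$, the ratio of the bounds (C.3) and (C.2) tends to $q\beta$. The theorem follows from (C.1), on taking $\delta$ and $\eta$ small. ∎

### C.2. Proof of Theorem 3.2

**Fact 3** (Manurangsi [22, Lemma 4]). *Assume SSEH. For every $\gamma>0$, it is NP-hard to distinguish the following cases for a hypergraph:*

- *YES: the vertices split into two equal parts, each containing a fraction at least $1/2-\gamma$ of the hyperedges.*
- *NO: every set of at most half of the vertices contains at most a fraction $\gamma$ of the hyperedges.*

Choose a dyadic number $\rho<1/c$ with $1/(1-\rho)>\alpha$, and let $2^j$ be its denominator. Take $\gamma$ and $\delta$ small.

Let $E$ be the list of hyperedges, repeated so that $|E|$ is large. For $e\in E$, let $N(e)$ be the set of hyperedges that meet $e$. We use $D=|E|^j$ coordinates, indexed by $E^j$. For each $b=(e_1,\dots,e_j)\in E^j$, put
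$$N(b)=N(e_1)\times\dots\times N(e_j),\qquad Q_b=\delta^{-2}D\,P_{N(b)},$$
where $P_{N(b)}$ is the coordinate projector. List each $Q_b$ once in (3.1), and set $r=1+\lfloor\rho(1+2\gamma)^jD\rfloor$.

**YES case.** Let $E_0$ and $E_1$ be the sets of hyperedges inside the two parts. If $e\in E_i$, then $N(e)\subseteq E\setminus E_{1-i}$.

Choose $\rho2^j$ patterns $(i_1,\dots,i_j)\in\{0,1\}^j$. Let $C$ be the union of the corresponding products $\prod_l(E\setminus E_{1-i_l})$. Then $|C|\le r-1$, and $N(b)\subseteq C$ for a fraction at least $\rho(1-2\gamma)^j$ of all $b$.

Let $\mathcal Y$ be spanned by the coordinates outside $C$. Lemma A.2 gives
$$S(\mathcal Y)\le\big(1-\rho(1-2\gamma)^j\big)(1/2+\delta). \tag{C.4}$$

**NO case.** We claim that if $A\subseteq E^j$ has density above $j\gamma$, then $N(A)=\bigcup_{b\in A}N(b)$ has density at least $1-j\gamma$.

For $j=1$, the hyperedges in $A$ cover more than half of the vertices. The remaining vertices contain at most a fraction $\gamma$ of the hyperedges, which proves the claim.

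For $j>1$, let $A_1$ be the set of first components whose fibre in $A$ has density above $(j-1)\gamma$. Then $A_1$ has density above $\gamma$, so $N(A_1)$ has density at least $1-\gamma$. By induction, each fibre of $N(A)$ over $N(A_1)$ has density at least $1-(j-1)\gamma$. The claim follows.

Now suppose that $\dim\mathcal Y\ge D-cr$. Since $c\rho<1$, this exceeds $j\gamma D$ when $\gamma$ is small and $D$ is large. Put
$$A=\{b:\|P_{\mathcal Y}Q_bP_{\mathcal Y}\|<\delta^{-2}\}.$$
If $A$ had density above $j\gamma$, some unit vector $y\in\mathcal Y$ would be supported on $N(A)$. One of its coordinates would have square at least $1/D$. This would give $y^\top Q_by\ge\delta^{-2}$ for some $b\in A$, a contradiction. By Lemma A.2,
$$S(\mathcal Y)\ge(1-j\gamma)(1/2-\delta). \tag{C.5}$$

As $\gamma,\delta\downarrow0$, the ratio of the bounds (C.5) and (C.4) tends to $1/(1-\rho)>\alpha$. ∎

## Appendix D: Proof of Theorem 4.1

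**Step 1: a relaxation.** Put $g=\sqrt f$ and $\mathcal K=\{B:0\preceq B\preceq I\}$. Then $\mathbb E|\nabla g|^4\le L^4$ and $\mathbb E\|\nabla^2g\|^2\le4L^4$. For $B\in\mathcal K$, let $X$ and $X_B$ be jointly Gaussian, each with law $\mu$, with cross-covariance $I-B$. Define
$$F(B)=\tfrac12\mathbb E\big(g(X)-g(X_B)\big)^2,\qquad H(B)=\mathbb E[\nabla g(X)\nabla g(X_B)^\top].$$
By (1.1), $F(P_{\mathcal X^\perp})=Z\mathcal E(\mathcal X)$.

Let $u_n$ and $w_n$ be the normalized Hermite coefficient tensors of functions $u$ and $w$. Mehler's formula reads
$$\mathbb E[u(X)w(X_B)]=\sum_{n\ge0}\langle u_n,(I-B)^{\otimes n}w_n\rangle. \tag{D.1}$$
Termwise differentiation gives Price's identity $\nabla F=H$ [24]. Applied to the partial derivatives of $g$, it also shows that $H$ has a Lipschitz constant polynomial in $d$ and $L$.

Tensor powers preserve the order of positive semidefinite matrices. Taking $u=w=a^\top\nabla g$ in (D.1) therefore shows that $H(B)\succeq0$, and that $H(B)$ decreases as $B$ increases. In particular, $F$ is increasing and $\mathrm{tr}\,H\le L^2$.

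The matrix $M(B)=\int_0^1H(tB)\,dt$ inherits these properties of $H$, and satisfies
$$\mathrm{tr}(BM(B))=F(B).$$
Fix $\zeta=\varepsilon/(6d)$, $\sigma=\zeta/(4L^2)$ and $\gamma=\sigma\zeta/4$. For $0<\lambda\le4$, let
$$\Psi(B)=\int_0^1F(tB)\,\frac{dt}t-\lambda\log\det(B+\sigma I).$$
Its negative gradient is $\Delta(B)=\lambda(B+\sigma I)^{-1}-M(B)$.

**Step 2: an approximate stationary point.** We find $B\in\mathcal K$ such that
$$\mathrm{tr}\big(\Delta(B)(B'-B)\big)\le\gamma\qquad\text{for all }B'\in\mathcal K. \tag{D.2}$$
The range of $\Psi$ is polynomially bounded, and so is a Lipschitz constant $\Gamma\ge1$ of $\Delta$. The Frobenius diameter of $\mathcal K$ is $\sqrt d$. We use Frank–Wolfe steps [18], starting from $B=I$.

At each step, estimate $\Delta(B)$ within $\gamma/(4\sqrt d)$ in Frobenius norm. To do so, average symmetrized samples of $\nabla g(X)\nabla g(X_{tB})^\top$, with $t$ uniform on $[0,1]$. Let $B'$ be the projector onto the positive eigenspace of the estimate $\widehat\Delta$.

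If $\mathrm{tr}(\widehat\Delta(B'-B))\le\gamma/2$, then (D.2) holds and we stop. Otherwise, move a fraction $\gamma/(4\Gamma d)$ of the way to $B'$. This decreases $\Psi$ by at least $\gamma^2/(32\Gamma d)$, so the number of steps is polynomial.

**Step 3: rounding.** Let $\mathcal W$ be any subspace of dimension at most $r$. Let $\Pi$ be the projector onto $B^{1/2}\mathcal W$, and put $B'=B^{1/2}(I-\Pi)B^{1/2}$. Then $0\preceq B'\preceq B$, and $B'$ annihilates $\mathcal W$. Hence $B'\preceq P_{\mathcal W^\perp}$. By monotonicity,
$$\mathrm{tr}(B'M(B))\le\mathrm{tr}(B'M(B'))=F(B')\le Z\mathcal E(\mathcal W).$$
By (D.2),
$$\mathrm{tr}\big((B-B')M(B)\big)\le\lambda\,\mathrm{tr}\big(\Pi B(B+\sigma I)^{-1}\big)+\gamma\le\lambda r+\gamma .$$
Adding these inequalities and taking the infimum over $\mathcal W$ gives $F(B)\le Z\mathcal E_r^*+\lambda r+\gamma$.

Let $\mathcal X_\lambda$ be spanned by the eigenvectors of $B$ with eigenvalue below $1-\sigma$, and let $P$ be its projector. Since $B\succeq(1-\sigma)(I-P)$,
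$$Z\mathcal E(\mathcal X_\lambda)=F(I-P)\le F(B)+\sigma L^2 .$$
The matrix $B+\frac\sigma2(B+\sigma I)P$ lies in $\mathcal K$. Substituting it into (D.2) gives
$$\lambda\dim\mathcal X_\lambda\le\mathrm{tr}\big(M(B)(B+\sigma I)P\big)+2\gamma/\sigma\le F(B)+\sigma L^2+2\gamma/\sigma .$$
Therefore
$$\max\{Z\mathcal E(\mathcal X_\lambda),\ \lambda\dim\mathcal X_\lambda\}\le Z\mathcal E_r^*+\lambda r+\zeta. \tag{D.3}$$

**Step 4: choosing $\lambda$.** Run Steps 2 and 3 for $\lambda=\zeta,2\zeta,\dots$ up to $4$. Return the first subspace of dimension at most $k$. By Chebyshev's inequality, polynomially many samples make all the estimates accurate simultaneously with probability at least $2/3$.

By (D.3), the search stops no later than the first grid point above $(Z\mathcal E_r^*+\zeta)/(k+1-r)$. This point is less than $4$. The output therefore satisfies
$$Z\mathcal E(\widehat{\mathcal X})\le\frac{k+1}{k+1-r}\,Z\mathcal E_r^*+(2r+1)\zeta .$$
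Since $Z\ge1/2$ and $\zeta=\varepsilon/(6d)$, the theorem follows. ∎

## References

[1] Bansal, N. and Khot, S. (2009). Optimal long code test with one free bit. *FOCS*.

[2] Bhangale, A. and Khot, S. (2019). UG-hardness to NP-hardness by losing half. *Computational Complexity Conference*.

[3] Blais, E., Canonne, C., Eden, T., Levi, A. and Ron, D. (2018). Tolerant junta testing and the connection to submodular optimization and function isomorphism. *SODA*.

[4] Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.

[5] Bouillon, A. and Dunbar, O. R. A. (2026). Likelihood-informed dimension reduction across tempered Bayesian posteriors. arXiv:2605.21717.

[6] Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

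[7] Chen, X. and Patel, S. (2023). New lower bounds for adaptive tolerant junta testing. *FOCS*.

[8] Constantine, P. G., Kent, C. and Bui-Thanh, T. (2016). Accelerating Markov chain Monte Carlo with active subspaces. *SIAM J. Sci. Comput.* 38.

[9] Constantine, P. G., Eftekhari, A., Hokanson, J. and Ward, R. (2016). A near-stationary subspace for ridge approximation. arXiv:1606.01929.

[10] Cui, T., Martin, J., Marzouk, Y., Solonen, A. and Spantini, A. (2014). Likelihood-informed dimension reduction for nonlinear inverse problems. *Inverse Problems* 30.

[11] Cui, T. and Tong, X. T. (2021). A unified performance analysis of likelihood-informed subspace methods. arXiv:2101.02417.

[12] Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. *STOC*.

[13] De, A., Mossel, E. and Neeman, J. (2021). Robust testing of low dimensional functions. *STOC*.

[14] Diakonikolas, I. and Kane, D. M. (2022). Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*.

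[15] Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2023). Agnostically learning multi-index models with queries. arXiv:2312.16616.

[16] Guruswami, V. and Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction. *SODA*.

[17] Hardt, M. and Moitra, A. (2013). Algorithms and hardness for robust subspace recovery. *COLT*. arXiv:1211.1041.

[18] Lacoste-Julien, S. (2016). Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345.

[19] Khot, S., Minzer, D. and Safra, M. (2023). Pseudorandom sets in Grassmann graph have near-perfect expansion. *Ann. of Math.* 198.

[20] Li, M. T. C., Cui, T., Li, F., Marzouk, Y. and Zahm, O. (2024). Sharp detection of low-dimensional structure in probability measures via dimensional logarithmic Sobolev inequalities. arXiv:2406.13036.

[21] Li, M. T. C., Marzouk, Y. and Zahm, O. (2023). Principal feature detection via $\Phi$-Sobolev inequalities. arXiv:2305.06172.

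[22] Manurangsi, P. (2018). Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. *Algorithms* 11. Numbering follows arXiv:1705.03581.

[23] Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171.

[24] Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inform. Theory* 4.

[25] Polette, N., Le Maître, O., Sochala, P. and Gesret, A. (2026). Covariance-informed subspace: an adaptive gradient-free input dimension reduction method for Bayesian inference. arXiv:2604.13563.

[26] Raghavendra, P. and Steurer, D. (2010). Graph expansion and the Unique Games Conjecture. *STOC*.

[27] Spantini, A., Solonen, A., Cui, T., Martin, J., Tenorio, L. and Marzouk, Y. (2015). Optimal low-rank approximations of Bayesian linear inverse problems. *SIAM J. Sci. Comput.* 37.

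[28] Svensson, O. (2013). Hardness of vertex deletion and project scheduling. *Theory of Computing* 9.

[29] Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15.

[30] Zahm, O., Constantine, P. G., Prieur, C. and Marzouk, Y. (2020). Gradient-based dimension reduction of multivariate vector-valued functions. *SIAM J. Sci. Comput.* 42.

[31] Zahm, O., Cui, T., Law, K., Spantini, A. and Marzouk, Y. (2022). Certified dimension reduction in nonlinear Bayesian inverse problems. *Math. Comp.* 91.
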